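# Interior Minimax Rates for Optimal Transport Maps between General Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately an optimal transport (OT) map in dimension $d\ge2$ can be estimated on a fixed ball, the *window*. The source is absolutely continuous, with density bounded below around the window. Otherwise the two distributions are constrained only by a tail profile, which may be arbitrarily heavy, and the map may be discontinuous. For every profile exceeding a dimensional constant, we determine the minimax $L^1$ error on the window, up to logarithmic factors in the sample size $N$. For polynomial tails of any orders $p,q>0$ it is
$$N^{-2/\max\{2d,\;d+4,\;d+2+d/p+d/q\}}.$$
The empirical OT map attains this rate without tuning. It attains the same rate in $L^2$ if, around the window, the true map is bi-Lipschitz and the source density is also bounded above. The lower bound holds even when the map is known to be a translation on the window and both densities are known there. In this model, therefore, the $L^1$ rate is set by the tails and the dimension, and smoothness on the window does not improve it.

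## 1 Introduction

A monotone transport map from an absolutely continuous distribution $\mu$ to a distribution $\nu$ exists without any moment assumption [19]. Quantitative estimation theory asks for much more. The minimax theory of [13, 18] concerns compact supports and globally regular maps. Later work allows unbounded supports under global growth and moment conditions [8, 9].

Li, Ding, Xue and Li [17] removed second-order assumptions on the true potential from the stability analysis by using a *sieved* convex conjugate. Their method works on a ball and pays for the mass outside it, through an envelope with four moments. This raises a basic question. If the map is wanted only on a ball, what does the mass outside really cost?

In one dimension it costs nothing. By the Dvoretzky–Kiefer–Wolfowitz inequality, the $L^1$ error on the window is of order $N^{-1/2}$ for all tails. We show that in every higher dimension the outside mass determines the rate, and we compute that rate.

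**Contributions.**

1. *A stability bound without regularity* (Proposition 3.3). For two convex Lipschitz functions on a ball, a bound on the sieved Fenchel gap at each level of their difference controls the distance between their gradients.
2. *Rates for arbitrary tails* (Theorems 3.5 and 3.7). If the source density is bounded below around the window, the empirical OT map has interior $L^1$ error at most an explicit quantity $\delta_N$, up to logarithms. Local bi-Lipschitz regularity and a local upper bound on the density give the same bound in $L^2$.
3. *A matching lower bound* (Theorem 3.8). No estimator improves on $\delta_N$ by more than logarithmic factors, even when the map is a translation on the window.

**Related work.** Segers [23] proves consistency of empirical transport plans without moments, but gives no rate. Ding, Li and Xue [8] obtain global rates with more than two moments, under regularity assumptions on the potential and a complexity bound on the candidate class. Balakrishnan and Manole [1] treat plug-in estimators of globally bi-Lipschitz maps. Ghosal and Sen [11] study OT ranks and quantiles, and González-Sanz, Mordant and Sheng [12] study fast rates for empirical potentials.

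Closest to our upper bound is the work of Cazelles, Pauwels and Portales [4], who analyze the same estimator without regularity of the map. For compact supports and a bounded source density they obtain the $L^1(\mu)$ rate $N^{-1/(4d)}$ when $d>2$, and they report improved stability exponents due to Mérigot. Ruan [22] proves sharp global stability bounds under density and moment conditions. Global and interior losses are different, so our results do not subsume these. To our knowledge, the interior minimax rate was not previously known, even for bounded supports.

Several of our tools have a history. Working with level sets of a difference of potentials underlies comparison principles in OT [14], and truncated test functions are classical for elliptic equations with measure data [2]. Entropy of convex functions and decomposition into shells are used for the empirical OT cost in [5, 24]. Moment matching for absolute-value functionals comes from [16]; see also [15, 20]. The influence of distant irregularity on interior error resembles the pollution effect for finite elements [21].

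## 2 Preliminaries

Throughout, $d\ge2$, $|x|$ is the Euclidean norm, $B_r$ is the closed ball $B(0,r)$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. We write $\mu h=\int h\,d\mu$. All $L^r$ norms are taken with respect to Lebesgue measure, and $\mathcal N(\epsilon,\mathcal H)$ is the covering number in the supremum norm.

For absolutely continuous $\mu$ there is a convex $\varphi_0:\mathbb R^d\to(-\infty,\infty]$ such that $T_0=\nabla\varphi_0$ pushes $\mu$ to $\nu$. The map $T_0$ is unique $\mu$-a.e. [19], and it is the Brenier map when second moments are finite.

We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$, with empirical measures $\mu_n,\nu_m$. Put $N=n\wedge m$. In the proofs we write $Y_i=T_0(X_i')$ with i.i.d. latent $X_i'\sim\mu$, whose empirical measure is $\mu_m'$.

Let $\hat\pi$ be an optimal plan between $\mu_n$ and $\nu_m$ for the quadratic cost. Let $\hat\varphi:\mathbb R^d\to\mathbb R$ be any convex function whose subdifferential contains the support of $\hat\pi$. One may take the maximum of affine functions given by the dual linear program. The *empirical OT map* is $\hat T=\nabla\hat\varphi$. Our bounds hold simultaneously for all these choices.

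## 3 Main Results

### 3.1 Assumptions and the rate

The window is $B_1$. Other balls are reached by translation and dilation.

**Assumption 3.1 (Window).** The measure $\mu$ is absolutely continuous, and its density is at least $1/K$ on $B_4$.

**Assumption 3.2 (Tail profile).** For given nonincreasing functions $a,b:(0,1]\to[1,\infty)$,
$$\mu(|x|>a(s))\le s,\qquad \nu(|y|>b(s))\le s\qquad\text{for all }0<s\le1 .$$

Every pair of distributions has a tail profile. Set $\Lambda(s)=a(s)b(s)$ and $\gamma=\max\{d,\,2+d/2\}$, and define
$$\mathsf N(\delta)=\delta^{-\gamma}\sup_{\delta\le s\le1}s^{\gamma-1-d/2}\Lambda(s)^{d/2},\qquad 
\delta_N=\inf\{\delta\in(0,1]:\mathsf N(\delta)\le N\}, \tag{1}$$
with $\delta_N=1$ if the set is empty. The function $\mathsf N$ is finite and decreasing, so $\delta_N\to0$. Also $\delta_N\ge N^{-1/\gamma}\ge N^{-1/3}$. The inequality $\mathsf N(\delta)\le N$ is equivalent to
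$$\mathsf r(s):=\Lambda(s)(Ns)^{-2/d}\le s\,(\delta/s)^{\max\{2,\,1+4/d\}}\qquad\text{for all }s\in[\delta,1]. \tag{2}$$

In the upper bounds, $c,C>0$ depend only on $d$, $K$ and $b$. We write $\ell=\log(\mathrm e/\delta)$.

### 3.2 Interior map stability

Let $\varphi$ and $\varphi_0$ be convex and Lipschitz on $B_3$. At points $x$ where $\varphi_0$ is differentiable, put
$$\begin{gathered}D(z,x)=\varphi_0(z)-\varphi_0(x)-\langle\nabla\varphi_0(x),z-x\rangle\ge0,\\ f=\varphi-\varphi_0,\qquad g(x)=\min_{z\in B_3}\{f(z)+D(z,x)\}.\end{gathered} \tag{3}$$
Then $\min_{B_3}f\le g\le f$. With the sieved conjugate $\varphi_3^*(y)=\max_{z\in B_3}\{\langle z,y\rangle-\varphi(z)\}$,
$$f(x)-g(x)=\varphi(x)+\varphi_3^*(\nabla\varphi_0(x))-\langle x,\nabla\varphi_0(x)\rangle .$$
The integral of this gap is a truncated excess risk of the type used in [17]. We split it by levels, using the ramps
$$F_r(u)=\min\{(u-r)_+,\delta\},\qquad r\in\mathbb R .$$

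**Proposition 3.3 (Interior stability).** *Let $\varphi,\varphi_0$ be convex and $L$-Lipschitz on $B_3$, with $L\ge1$. Let $\delta\in(0,1]$ and $I\ge\delta$, and suppose that*
$$\int_{B_3}\big[F_r(f)-F_r(g)\big]\,dx\le \delta I\qquad\text{for all }r\in\mathbb R. \tag{4}$$
*Then*
$$\|\nabla f\|_{L^1(B_2)}+\inf_{t\in\mathbb R}\|f-t\|_{L^1(B_3)}\le C_{d,L}\,I\ell .$$

### 3.3 Excess risk at each level

The ramps are bounded, so controlling them requires no moments.

**Proposition 3.4 (Level-wise excess risk).** *Under Assumptions 3.1 and 3.2, let $\delta\in(0,1]$ satisfy $\mathsf N(\delta)\le N$. With probability at least $1-C\exp(-cN^{1/3})$, the functions $\hat\varphi$ and $\varphi_0$ are $C$-Lipschitz on $B_3$, and (4) holds for $\varphi=\hat\varphi$ with $I=C\delta\ell^2$.*

The proof uses sieved conjugates whose radii vary with the point at which they are evaluated. These enter only the analysis, and the estimator itself is not sieved.

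### 3.4 Convergence rates

**Theorem 3.5 (Arbitrary maps).** *Under Assumptions 3.1 and 3.2, with probability at least $1-C\exp(-cN^{1/3})$,*
$$\|\hat T-T_0\|_{L^1(B_1)}+\|\hat T-T_0\|_{L^2(B_1)}^2+\inf_{t\in\mathbb R}\|\hat\varphi-\varphi_0-t\|_{L^1(B_1)}\le C\delta_N\log^3(\mathrm e/\delta_N).$$

*Proof.* By Lemma A.1, both maps are bounded on $B_3$ with the required probability. This settles the case $\delta_N\ge1/2$, and it bounds the squared $L^2$ error by a multiple of the $L^1$ error. If $\delta_N<1/2$, apply Propositions 3.4 and 3.3 with $\delta=2\delta_N$. □

The $L^2$ bound improves under a local regularity condition.

**Assumption 3.6 (Local regularity).** On $B_4$, the density of $\mu$ is at most $K$, and $\varphi_0$ is $C^{1,1}$ with $K^{-1}\mathrm{Id}\preceq\nabla^2\varphi_0\preceq K\,\mathrm{Id}$ a.e.

**Theorem 3.7 (Locally regular maps).** *Under Assumptions 3.1, 3.2 and 3.6, with probability at least $1-C\exp(-cN^{1/3})$,*
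$$\|\hat T-T_0\|_{L^2(B_1)}\le C\delta_N\log^3(\mathrm e/\delta_N).$$

Suppose that $\mu$ and $\nu$ have positive, locally Hölder densities on $\mathbb R^d$. Then $T_0$ is a $C^1$ diffeomorphism [7, Corollary 5], so Theorem 3.7 applies on every ball. This includes Gaussian and Student distributions with any degrees of freedom.

### 3.5 Minimax lower bound

**Theorem 3.8.** *There are $A_0,c>0$, depending only on $d$, such that the following holds whenever $K,a(1),b(1),N\ge A_0$.*

1. *There is a finite family of pairs $(\mu,\nu)$ satisfying Assumptions 3.1, 3.2 and 3.6 such that every estimator $\tilde T$ obeys*
$$\max_{(\mu,\nu)}\ \mathbb P\Big(\|\tilde T-T_0\|_{L^1(B_1)}\ge \frac{c\,\delta_N}{\log^4N}\Big)\ge\frac13 .$$
*All measures in the family have the same constant density on $B_4$, and every $T_0$ is a translation on $B_4$.*

2. *There is a finite family satisfying Assumptions 3.1 and 3.2 for which the same inequality holds with $\|\tilde T-T_0\|_{L^2(B_1)}^2$ in place of the $L^1$ norm.*

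*In both families, the marginal with the larger sample size is fixed and may be revealed to the estimator.*

Up to logarithmic factors, the minimax $L^1$ error is therefore $\delta_N$, with or without local regularity. The minimax $L^2$ error is $\delta_N^{1/2}$ in general and $\delta_N$ under Assumption 3.6.

**Example.** Let $a(s)=As^{-1/p}$ and $b(s)=As^{-1/q}$, with $p,q\in(0,\infty]$, and put $\kappa=1/p+1/q$. The supremum in (1) is attained at an endpoint, which gives the following orders for $\delta_N$.

| | $d=2,3$ | $d\ge4$ |
|---|---|---|
| $\kappa d\le\max\{2,d-2\}$ | $N^{-2/(d+4)}$ | $N^{-1/d}$ |
| $\kappa d>\max\{2,d-2\}$ | $N^{-2/(d+2+\kappa d)}$ | $N^{-2/(d+2+\kappa d)}$ |

Bounded and sub-Weibull distributions belong to the first row. Between two Cauchy-type tails ($p=q=1$), the rate is $N^{-2/(3d+2)}$.

The lower bound has an electrical interpretation. Outside the window we place many small cells, each with a surplus or deficit of mass too small to detect. Monotonicity sends surpluses in one direction and draws deficits from the other, so the cells act as rectifiers. Thin trees of tied points collect the resulting current and force it through the window, where it appears as a translation. The cells are wired in parallel when $d\le3$, and in a series of parallel blocks when $d\ge4$.

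## 4 Conclusion

Under a density lower bound around the window, the interior difficulty of OT map estimation is described by the single function (1), and the empirical OT map is optimal up to logarithms.

The result has three limitations. The loss is interior, not global. The lower bound is a worst-case statement whose distributions are very irregular outside the window, so it does not preclude faster rates under global density or smoothness assumptions. Finally, the logarithmic gap between the bounds is significant when the tails are so heavy that $\delta_N$ itself decays only logarithmically.

## A A Local Lipschitz Bound

The following is a finite-sample form of the cone argument in [6] and [17, Proposition A.2].

**Lemma A.1.** *Under Assumptions 3.1 and 3.2 there is $L=L(d,K,b)\ge1$ such that all subgradients of $\varphi_0$ on $B_3$ have norm at most $L$. The same holds for $\hat\varphi$ with probability at least $1-C\exp(-cN)$.*

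*Proof.* The function $\varphi_0$ is finite a.e. on $B_4$, hence finite in its interior. Fix a grid of cubes of diameter $1/4$. Each grid cube inside $B_4$ has $\mu$-mass at least $4s_0$, where $s_0=s_0(d,K)>0$. Put $L=3b(s_0)$.

Suppose that $x\in B_3$, $y\in\partial\varphi_0(x)$ and $|y|>L$. For $x'\in B(x+y/(2|y|),1/4)$ and $y'\in\partial\varphi_0(x')$, monotonicity gives
$$\tfrac34|y'|\ge\langle y',x'-x\rangle\ge\langle y,x'-x\rangle\ge\tfrac14|y| .$$
This ball lies in $B_4$ and contains a grid cube. Hence $\nu(|y'|>b(s_0))\ge4s_0$, a contradiction.

The same argument applies to $\hat\varphi$ whenever all these cubes have $\mu_n$-mass at least $3s_0$ and $\nu_m(|y|>b(s_0))\le2s_0$. Hoeffding's inequality bounds the probability of the complement. □

## B Proof of Proposition 3.3

Subtracting a constant from $\varphi$ does not affect (4). We may therefore assume that $0$ is a median of $f$ on $B_3$. Then $|f|,|g|\le12L$.

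**Step 1. A logarithmic test function.** Define
$$H=\sum_{j\in\mathbb Z,\ |j|\le 12L/\delta+1}\frac{F_{j\delta}}{\delta(1+|j|)},\qquad w=H(f)-H(g)\ge0 .$$
For a.e. $|u|\le12L$ we have $H'(u)\ge1/(2\delta+|u|)$. By (4),
$$\int_{B_3}w\,dx\le CI\ell. \tag{5}$$

**Step 2. An identity on segments.** Let $\sigma\subset B_3$ be a segment at almost every point of which $\varphi_0$ is differentiable. Identify $\sigma$ with $[0,l]$. Let $p,p_0$ be the derivatives of $\varphi,\varphi_0$ along $\sigma$. They are nondecreasing with values in $[-L,L]$.

Define $g_\sigma$ as in (3), with the minimum taken over $z\in\sigma$. Then $g_\sigma\ge g$ and $g_\sigma\ge\min_\sigma f$. Since $p$ is monotone,
$$f(x)-g_\sigma(x)=\max_z\int_z^x\big(p(u)-p_0(x)\big)\,du=\int_0^x\big(p(u)-p_0(x)\big)_+du+\int_x^l\big(p_0(x)-p(u)\big)_+du .$$

Let $\alpha(y)$ and $\alpha_0(y)$ be the lengths of $\{p\le y\}$ and $\{p_0\le y\}$. The set $\{(u,x):u<x,\ p_0(x)\le y<p(u)\}$ is a triangle of area $\frac12(\alpha_0(y)-\alpha(y))_+^2$, and the second term is symmetric. By Fubini's theorem,
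$$\int_\sigma(f-g_\sigma)=\frac12\int_{-L}^L(\alpha-\alpha_0)^2\,dy,\qquad V_\sigma:=\int_\sigma|p-p_0|=\int_{-L}^L|\alpha-\alpha_0|\,dy .$$
Cauchy–Schwarz gives $V_\sigma^2\le4L\int_\sigma(f-g_\sigma)$.

Put $m_\sigma=\min_\sigma|f|$. On $\sigma$, both $|f|$ and $|g_\sigma|$ are at most $m_\sigma+V_\sigma$. Hence $f-g_\sigma\le(2\delta+m_\sigma+V_\sigma)w$, and
$$V_\sigma^2\le4L(2\delta+m_\sigma+V_\sigma)\int_\sigma w .$$
Distinguishing whether $V_\sigma\ge2\delta+m_\sigma$, we obtain
$$V_\sigma\le2\delta+m_\sigma+8L\int_\sigma w. \tag{6}$$

**Step 3. Averaging over segments.** Let $Z,Z'$ be independent and uniform on $B_3$, and let $\sigma=[Z,Z']$. For every $t\in[0,1]$, the density of $(1-t)Z+tZ'$ is at most $2^d/\mathrm{vol}(B_3)$. So Step 2 applies almost surely, and $\mathbb E\int_\sigma w\le CI\ell$ by (5).

Given $Z$, the event $f(Z)f(Z')\le0$ has probability at least $1/2$. On that event $m_\sigma=0$ and $|f(Z)|\le V_\sigma$. Thus (6) gives $\|f\|_{L^1(B_3)}\le CI\ell$.

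Now apply (6) to the chords of $B_3$ that are parallel to $\mathbf e_i$ and meet $B_2$. They have length at least $1$, so $m_\sigma\le\int_\sigma|f|$. Integrating over these chords gives $\|\partial_if\|_{L^1(B_2)}\le CI\ell$. □

## C Proof of Proposition 3.4

Work on the event of Lemma A.1. Since $N\ge\delta^{-\gamma}\ge\delta^{-3}$, we have $N\delta^2\ge N^{1/3}$.

**Step 1. Shells.** For $0\le j\le J:=\lfloor\log_2(1/\delta)\rfloor$, set $s_j=2^{-j}$, $a_j=3a(s_j)$ and $b_j=Lb(s_j)$. Among the points where $\varphi_0$ is differentiable, let
$$A_j=\{x:|x|\le a_j,\ |T_0(x)|\le b_j\},\qquad S_0=A_0,\qquad S_j=A_j\setminus A_{j-1}.$$
Then $S_0$ contains almost all of $B_3$. Moreover $\mu(S_j)\le4s_j$ and $\mu(A_J^c)\le4\delta$.

Define the sieved conjugates
$$\phi_j(x)=\sup_{|y|\le b_j}\{\langle x,y\rangle-\hat\varphi^*(y)\},\qquad \psi_j(y)=\max_{|x|\le a_j}\{\langle x,y\rangle-\phi_j(x)\}.$$
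They are finite and convex, with Lipschitz constants $b_j$ and $a_j$ respectively. They satisfy
$$\phi_j\le\hat\varphi,\qquad \phi_j=\hat\varphi\ \text{ on }B_3,\qquad \psi_j\le\hat\varphi^*\ \text{ on }B_{b_j}.$$
For $x\in S_j$, put
$$u_r(x)=F_r\big(\phi_j(x)-\varphi_0(x)\big),\qquad v_r(x)=F_r\big(\varphi_0^*(T_0x)-\psi_j(T_0x)\big).$$
Outside $A_J$, put $u_r=0$ and $v_r=\delta$.

**Step 2. Two opposite inequalities.** Suppose that $\hat\pi$ matches $x=X_i$ with $y=T_0(x')$, where $x'$ is the corresponding latent point. Then
$$\hat\varphi(x)-\varphi_0(x)=\langle x,y\rangle-\hat\varphi^*(y)-\varphi_0(x)\le\varphi_0^*(y)-\hat\varphi^*(y).$$
Sieving decreases the left side and increases the right side. Hence $u_r(x)\le v_r(x')$, even when $x$ and $x'$ lie in different shells. This inequality is trivial if either point lies outside $A_J$. Averaging over $\hat\pi$ gives $\mu_nu_r\le\mu_m'v_r$.

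In the other direction, for $x\in S_j$ the arguments of $F_r$ in $u_r(x)$ and $v_r(x)$ differ by
$$\phi_j(x)+\psi_j(T_0x)-\langle x,T_0x\rangle\ge0 .$$
So $u_r\ge v_r$ on $A_J$. On $B_3$ we have $u_r=F_r(f)$. We also have $v_r\le F_r(g)$ there, because $\psi_0\ge\hat\varphi_3^*$. Therefore
$$\frac1K\int_{B_3}[F_r(f)-F_r(g)]\,dx\le\mu(u_r-v_r)+4\delta^2\le(\mu-\mu_n)u_r+(\mu_m'-\mu)v_r+4\delta^2. \tag{7}$$

**Step 3. The empirical processes.** For every $r$, the function $u_r1_{S_j}$ belongs to the deterministic class
$$\mathcal U_j=\{1_{S_j}F_0(\phi-\varphi_0):\phi\text{ convex and }b_j\text{-Lipschitz on }\mathbb R^d\}.$$
By the subgradient inequality, $\varphi_0$ oscillates by at most $2a_jb_j$ on $S_j$. Fix $x_j\in S_j$, discarding empty shells. Unless $F_0(\phi-\varphi_0)$ is identically $0$ or $\delta$ on $S_j$, we have $|\phi-\varphi_0(x_j)|\le Ca_jb_j$ on $[-a_j,a_j]^d$.

Bronshtein's theorem [3] states that convex functions on a unit cube with bounded values and Lipschitz constants have entropy $O(\epsilon^{-d/2})$ in the supremum norm. After rescaling,
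$$\log\mathcal N(\epsilon,\mathcal U_j)\le C\big(\Lambda(s_j)/\epsilon\big)^{d/2}\qquad(0<\epsilon\le\delta).$$
The same argument applies to $v_r1_{S_j}$. Indeed $x\in\partial\varphi_0^*(T_0x)$, so $\varphi_0^*\circ T_0$ also oscillates by at most $2a_jb_j$ on $S_j$.

By Lemma F.1, each shell contributes at most $C\delta^2\ell$ to the expected suprema of the two empirical processes in (7). There are at most $C\ell$ shells. The fixed function $\delta1_{A_J^c}$ contributes at most $\delta/\sqrt m\le\delta^2$.

The shells are disjoint, so the sums over shells take values in $[0,\delta]$. By McDiarmid's inequality, each supremum exceeds its mean by $\delta^2$ with probability at most $\exp(-cN\delta^2)$. Outside these events, the right side of (7) is at most $C\delta^2\ell^2$ for all $r$. □

## D Proof of Theorem 3.7

Let $\delta=2\delta_N$. By Lemma A.1 we may assume that $\delta$ is smaller than any given constant. Work on the event of Proposition 3.4, and normalize $\hat\varphi$ so that $\|f\|_{L^1(B_3)}\le C\delta\ell^3$.

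Put $k=2d+4$ and $\tau=\delta^{1/k}$. Since $f$ is Lipschitz,
$$\|f\|_{L^\infty(B_3)}\le C(\delta\ell^3)^{1/(d+1)}\le\tau^2 .$$
Let $\rho(x)=(2-|x|)_+$, $\eta=\rho^k$ and $W=f-g\in[0,2\tau^2]$. Define
$$A=\int\rho^{2k-2}f^2\,dx,\qquad E=\int\eta^2W\,dx .$$
Products with powers of $\rho$ are understood to vanish outside $B_2$.

**Step 1. Matched pairs.** Suppose that $\hat\pi$ matches $x$ with $y=T_0(x')$, and that $x$ or $x'$ lies in $B_2$. Along the segment from $x'$ to $x$, the function $\varphi_0-\langle y,\cdot\rangle$ is nondecreasing, while $\hat\varphi-\langle y,\cdot\rangle$ is nonincreasing. By strong convexity, $f$ decreases by at least $r^2/(2K)$ on any subsegment of length $r$ inside $B_3$. There is such a subsegment with $r=\min\{1,|x-x'|\}$. Hence $|x-x'|\le2\sqrt K\tau$, and both points lie in $B_3$.

The point $x$ attains the minimum defining $g(x')$, so
$$g(x')-f(x)=D(x,x')\ge|x-x'|^2/(2K).$$
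If $\max\{\rho(x),\rho(x')\}\le4\sqrt K\tau$, then $\eta(x)^2f(x)-\eta(x')^2g(x')\le C\tau^{2k}=C\delta^2$. Otherwise $\rho(x)$ and $\rho(x')$ are within a factor $2$ of each other, and
$$\begin{aligned}\eta(x)^2f(x)-\eta(x')^2g(x')&\le-c\rho(x)^{2k}|x-x'|^2+C\rho(x)^{2k-1}|x-x'|\,|f(x)|\\&\le C\rho(x)^{2k-2}f(x)^2 .\end{aligned}$$
Averaging over $\hat\pi$ gives
$$\mu_n(\eta^2f)-\mu_m'(\eta^2g)\le C\mu_n(\rho^{2k-2}f^2)+C\delta^2. \tag{8}$$

**Step 2. Passing to the population.** Let $\varphi$ range over the convex $L$-Lipschitz functions on $B_3$ with $\|\varphi-\varphi_0\|_{L^\infty(B_3)}\le1$. The corresponding functions $\eta^2f$, $\eta^2g$ and $\rho^{2k-2}f^2$ depend on $\varphi$ in a Lipschitz way in the supremum norm. They therefore form a uniformly bounded class $\mathcal H$ with $\log\mathcal N(\epsilon,\mathcal H)\le C\epsilon^{-d/2}$.

We claim that, with probability at least $1-C\exp(-cN\delta^2)$,
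$$|(\mu_n-\mu)h|\le\mu h^2+C\delta^2\ell\qquad\text{for all }h\in\mathcal H, \tag{9}$$
and likewise for $\mu_m'$.

Take a $\delta$-net of $\mathcal H$. The logarithm of its size is at most $C\delta^{-d/2}\le CN\delta^2$. Bernstein's inequality and a union bound give $|(\mu_n-\mu)\bar h|\le\frac12\mu\bar h^2+C\delta^2$ for all net points $\bar h$. The differences between functions and their net points are bounded by $\delta$ and have entropy $O(\epsilon^{-d/2})$. Lemma F.1 with $s=1$ and McDiarmid's inequality bound their empirical process by $C\delta^2\ell$. This proves (9).

The second moments of $\eta^2f$ and $\rho^{2k-2}f^2$ under $\mu$ are at most $CA$. That of $\eta^2g$ is at most $CA+C\tau^2E$. Combining (8) and (9),
$$K^{-1}E\le\mu(\eta^2f)-\mu(\eta^2g)\le CA+C\tau^2E+C\delta^2\ell .$$
For small $\delta$ this gives $E\le C(A+\delta^2\ell)$.

**Step 3. From the gap to the gradient.** Let
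$$h(x)=\min_{z\in B_3}\{f(z)+K|z-x|^2\},$$
with minimizer $z(x)$, and put $\omega=f-h\ge0$. Since $D(z,x)\le\frac K2|z-x|^2$,
$$W(x)\ge\omega(x)+\tfrac K2|z(x)-x|^2 .$$
Almost everywhere $\nabla h=2K(x-z(x))$, so $|\nabla h|^2\le8KW$.

The function $\omega+\frac{3K}2|x|^2$ is convex, so $\Delta\omega\ge-3Kd$ in the sense of distributions. Testing against $\eta^2\omega$ and using Young's inequality gives
$$\int\eta^2|\nabla\omega|^2\le C\int\eta^2\omega+C\int\rho^{2k-2}\omega^2 .$$
The last integrand is at most $2\eta^2\omega$ where $\rho\ge\tau$, and at most $4\tau^{2k}$ elsewhere. Since $\omega\le W$,
$$\int\eta^2|\nabla f|^2\le C(E+\delta^2)\le C(A+\delta^2\ell). \tag{10}$$

**Step 4. Interpolation.** By (10) and the Sobolev inequality, $\|\eta f\|_{L^{2d/(d-1)}}^2\le C(A+\delta^2\ell)$. Since $2d/k\le1$, Hölder's inequality gives
$$A=\int|\eta f|^{2-2/k}|f|^{2/k}\le C(A+\delta^2\ell)^{1-1/k}\,\|f\|_{L^1(B_2)}^{2/k}.$$
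Hence $A\le C(\|f\|_{L^1(B_2)}^2+\delta^2\ell)\le C\delta^2\ell^6$. Insert this in (10), and use $\eta\ge1$ on $B_1$. □

## E Proof of Theorem 3.8

In this appendix, constants depend only on $d$. We use the graph $\mathcal G$ of Lemma F.3. It is a directed cycle through the origin into which $k$ blocks are inserted in series, each having $2^t$ leaves.

**Step 1. Parameters.** Put $\delta=\delta_N/2$. Then $\mathsf N(\delta)>N$, so (2) fails at some $s\in[\delta,1]$. Define
$$(k,M,\epsilon)=\begin{cases}\big(\lceil s/\delta\rceil,\ N\delta,\ 1/2\big),&d\ge4,\\[2pt] \big(1,\ N\delta^2/s,\ \delta/(2s)\big),&d=2,3.\end{cases}$$
In both cases,
$$kM\le2N,\qquad k\delta/\epsilon\le4s,\qquad \delta\le2k^{-2/d},\qquad \Lambda(s)(kM)^{-2/d}\ge\frac{\delta}{2k}. \tag{11}$$
The last inequality holds for $d\ge4$ because its left side is at least $\mathsf r(s)/2>\delta^2/(2s)$. It holds for $d\le3$ because its left side equals $\mathsf r(s)(s/\delta)^{4/d}>\delta$.

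Choose $t$ with $M/2<2^t\le M$. Let $G$ be the least power of two with $G\ge\log_2(12N)$. Since $M\ge N\delta^2\ge N^{1/3}/4$, we have $4\le G\le2^t$ for large $N$. For a small constant $c_1>0$, set
$$w=\frac{c_1\delta}{M\epsilon\log^2N},\qquad R=\frac{a(s)}3,\qquad R'=\frac{b(s)}3 .$$
Then $Nw\epsilon^2=c_1/(2\log^2N)$.

**Step 2. Two priors and their flows.** Divide the leaves of each block into groups of size $G$. Under hypothesis $\beta\in\{0,1\}$, each group independently draws $\vartheta$ uniformly from $\{2\pi(j+\beta/2)/G:1\le j\le G\}$. Its $l$-th leaf receives the value
$$\chi_l=\cos(\vartheta+2\pi l/G).$$
Always $\sum_l\chi_l=0$. Summing the cosines shows that $\sum_l(\chi_l)_+$ equals $\cot(\pi/G)$ when $\beta=0$ and $1/\sin(\pi/G)$ when $\beta=1$. These values differ by $\tan(\pi/(2G))\ge1/G$.

Thus $I_\beta=w\epsilon\sum\chi_+$, summed over the leaves of one block, is deterministic and is the same for every block. It satisfies
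$$0<I_0<I_1\le\frac{c_1\delta}{\log^2N},\qquad I_1-I_0\ge\frac{2^tw\epsilon}{G^2}\ge\frac{c\,c_1\delta}{\log^4N}. \tag{12}$$

Within a block, send the amount $w\epsilon\chi_+$ from the source to each leaf, and $w\epsilon\chi_-$ from each leaf to the sink. Send $I_\beta$ along every edge outside the blocks. Denote the resulting flow on an edge $e$ by $\Phi_e$. The flow is conserved except at the leaves, where the net inflow is $w\epsilon\chi$.

Give a block edge the mass $m_e$ equal to $w$ times the number of source-to-sink paths of that block that use it. Give every other edge the mass $2^tw$. If $n<m$, change the mass of the edge leaving each leaf from $w$ to $w(1-\epsilon\chi)$. In either case $0\le\Phi_e\le m_e$, and the total mass does not depend on the configuration. By (11) and Lemmas F.2 and F.3,
$$\sum_em_e\le Ckt^22^tw\le Cc_1s\le s/2 .$$

**Step 3. The source and the potential.** Let $\mathcal C=\{x:|x_1|\le20,\ |(x_2,\dots,x_d)|\le4\}$ and $m_0=1-\sum_em_e\ge1/2$. Write $\xi_e$ for the midpoint of $e$. For a small radius $\varsigma$ to be chosen, define
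$$\mu=m_0\,\mathrm{Unif}(\mathcal C)+\sum_em_e\,\mathrm{Unif}\big(B(R\xi_e,\varsigma)\big).$$
Let $y_\pm=\pm20\mathbf e_1$. Take $\mathcal K=B_5\cup\{y_+,y_-\}$ for part 1, and $\mathcal K=\{y_+,y_-\}$ for part 2. Put
$$\theta=\theta_\beta=40I_\beta/m_0\le1/2,\qquad V=40\theta .$$

We next assign a value $v(z)$ to each nonzero vertex. Start with $v(\mathbf e_1)=20\theta$ and follow the cycle. Keep $v$ constant, except for a drop of $V/k$ from the out-tree to the in-tree of each block. This ends with $v(-\mathbf e_1)=-20\theta$. A leaf takes the higher of the two values of its block if $\chi>0$, and the lower one otherwise.

Each leaf now has exactly one *idle* edge, which carries no flow and along which $v$ drops by $V/k$. Call all other edges *active*.

Let $\varphi_0(x)$ be the maximum of the following affine *scores*:
$$\begin{aligned}&\langle x+\theta\mathbf e_1,y\rangle-\tfrac12|y|^2,&&y\in\mathcal K,\\ &\langle x,R'z\rangle-\tfrac12RR'|z|^2+10R-200+v(z),&&z\ne0\text{ a vertex of }\mathcal G .\end{aligned}$$
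We regard $y_+$ as the tail of the edge $0\to\mathbf e_1$, and $y_-$ as the head of the edge $-\mathbf e_1\to0$. They carry the values $v(y_\pm)=\pm20\theta$. With this convention the active edges form a forest, and $y_+$ and $y_-$ lie in different components.

**Step 4. Identifying the map.** All nonzero vertices satisfy $1\le|z|\le2$. On $\mathcal C$, their scores are therefore at most $-cRR'$ when $A_0$ is large, while the best score from $\mathcal K$ is at least $-C$. So on $\mathcal C$, the map $T_0=\nabla\varphi_0$ sends $x$ to the point of $\mathcal K$ nearest to $x+\theta\mathbf e_1$.

Now consider $x=R\xi_e$. The score of the tail of $e$ exceeds that of its head by $v(\text{tail})-v(\text{head})$. This also holds for the two edges at the origin, by the choice of the constant $10R-200$. For any nonzero vertex $z$ other than the endpoints of $e$, the score of the tail exceeds that of $z$ by
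$$\tfrac12RR'\,\mathrm{cl}(e,z)+v(\text{tail})-v(z), \tag{13}$$
where $\mathrm{cl}$ is the clearance defined in Appendix F.2.

We check that (13) is positive when $c_1$ is small. By (12), $V\le Cc_1\delta/\log^2N$.

- If $e$ and $z$ belong to a common unit, their $v$-values differ by at most $V/k$. The first term of (13) is at least $c\Lambda(s)t^{-2}(kM)^{-2/d}\ge c\delta/(k\log^2N)$, by Lemma F.3 and (11).
- Otherwise their $v$-values differ by at most $V$. The first term is at least $ck^{-2/d}\ge c\delta$.

It remains to compare with the scores from $\mathcal K$. If $e$ does not touch the origin, these are at most $CR$, while the endpoints of $e$ score at least $cRR'$. If $e$ touches the origin, its endpoint $y_\pm$ is the unique best point of $\mathcal K$, and it is isolated in $\mathcal K$.

So at $R\xi_e$ the winners are exactly the two endpoints if $e$ is active, and exactly the tail if $e$ is idle.

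On an active edge, we can make any prescribed fraction of $B(R\xi_e,\varsigma)$ prefer the head by changing $v(\text{head})-v(\text{tail})$ by $O(\varsigma)$. Because the active edges form a forest, these changes can be made simultaneously while keeping $v(y_\pm)$ fixed. We choose the fractions $\Phi_e/m_e$. All other comparisons are strict, and there are finitely many configurations, so one sufficiently small $\varsigma$ preserves them all.

The resulting $\varphi_0$ is convex. Its gradient sends mass $\Phi_e$ from the ball of $e$ to the head of $e$, and the remaining mass to the tail. Here a nonzero vertex $z$ stands for the target point $R'z$. Define $\nu=(\nabla\varphi_0)_\#\mu$.

**Step 5. Only the leaves vary.** Translating $\mathcal C$ by $\theta\mathbf e_1$ changes it only near its two ends, where the nearest points of $\mathcal K$ are $y_\pm$. The image of the mass on $\mathcal C$ therefore gains $m_0\theta/40=I_\beta$ at $y_+$ and loses the same amount at $y_-$. This exactly cancels the flow that leaves $y_+$ and enters $y_-$.

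By conservation of flow, $\nu$ is independent of the configuration and of $\beta$, except possibly at the leaves. There are two cases.

- If $m\le n$, then $\mu$ is fixed, and a leaf has $\nu$-mass $w(1+\epsilon\chi)$.
- If $n<m$, every leaf has $\nu$-mass $w$, so $\nu$ is fixed. The ball on the edge leaving a leaf has $\mu$-mass $w(1-\epsilon\chi)$.

The two supports lie in $B_{a(s)}$ and $B_{b(s)}$. The mass outside $B_{a(1)}$, respectively $B_{b(1)}$, is at most $s/2$. So Assumption 3.2 holds, and Assumption 3.1 holds for large $K$.

In part 1, $T_0(x)=x+\theta_\beta\mathbf e_1$ on $B_4$, and both measures have density $m_0/\mathrm{vol}(\mathcal C)$ there. Thus Assumption 3.6 also holds. In part 2, $T_0(x)=20\,\mathrm{sign}(x_1+\theta_\beta)\,\mathbf e_1$ on $B_4$.

**Step 6. Indistinguishability.** Only the sample of size $N$ has a varying law. Every group has total mass $Gw$. Condition on which observations fall in which group, and on the observations outside the groups. This information has the same law under all configurations.

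Suppose that a group contains $r$ observations, with leaf labels $l_1,\dots,l_r$. Relative to uniform labels, their mixture likelihood is
$$\mathcal L_\beta=\sum_{S\subset\{1,\dots,r\}}(\pm\epsilon)^{|S|}\;\mathbb E_\beta\prod_{i\in S}\chi_{l_i}(\vartheta).$$
Terms with different $S$ are orthogonal, because $\sum_l\chi_l=0$. If $|S|<G$, the product is a trigonometric polynomial in $\vartheta$ of degree less than $G$, so its mean is the same under both priors. The total variation distance within the group is therefore at most
$$\Big(\sum_{j\ge G}\binom rj\epsilon^{2j}\Big)^{1/2}.$$

Since $r\sim\mathrm{Bin}(N,Gw)$, for $j\ge G$ we have
$$\mathbb E\binom rj\epsilon^{2j}\le\frac{(NGw\epsilon^2)^j}{j!}\le(\mathrm eNw\epsilon^2)^j\le4^{-j}.$$
The groups are conditionally independent, and there are at most $2N$ of them. Hence the two mixtures are at total variation distance at most $4N2^{-G}\le1/3$. Every test of $\beta$ errs with probability at least $1/3$ under some configuration.

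By (12), $\theta_1-\theta_0\ge c\delta_N/\log^4N$. The two possible maps on $B_1$ are separated by $c(\theta_1-\theta_0)$, in $L^1$ norm in part 1 and in squared $L^2$ norm in part 2. Applying the testing bound to the rule that selects the map closer to $\tilde T$ proves both parts. □

## F Auxiliary Lemmas

### F.1 An empirical process bound

**Lemma F.1.** *Suppose that $\mathsf N(\delta)\le N\le n$ and $s\in[\delta,1]$. Let $\mathcal H$ consist of functions that are bounded by $\delta$ and vanish outside a set $S$ with $\mu(S)\le4s$. If $\log\mathcal N(\epsilon,\mathcal H)\le A(\Lambda(s)/\epsilon)^{d/2}$ for $0<\epsilon\le\delta$, then*
$$\mathbb E\sup_{h\in\mathcal H}|(\mu_n-\mu)h|\le C_{d,A}\,\delta^2\ell .$$

*Proof.* Put $\epsilon_0=\delta^2/s\le\delta$. Symmetrize, and apply the truncated Dudley bound conditionally on the sample points in $S$ (see [25]). Their expected number is at most $4ns$. By Jensen's inequality, the left side is at most
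$$Cs\epsilon_0+C\sqrt{s/N}\int_{\epsilon_0/2}^\delta\Big(\frac{\Lambda(s)}\epsilon\Big)^{d/4}d\epsilon=C\delta^2+C\int_{\epsilon_0/2}^\delta s\,\mathsf r(s)^{d/4}\epsilon^{1-d/4}\,\frac{d\epsilon}\epsilon .$$
By (2), $\mathsf r(s)\le\epsilon_0$ and $\mathsf r(s)\le s(\delta/s)^{1+4/d}$. These inequalities show that $s\,\mathsf r(s)^{d/4}\epsilon^{1-d/4}\le\delta^2$ at $\epsilon=\epsilon_0$ and at $\epsilon=\delta$, respectively. This expression is a power of $\epsilon$, so it is at most $C\delta^2$ throughout the interval of integration. Finally, $\log(2\delta/\epsilon_0)\le\ell$. □

### F.2 Geometric graphs

For an edge $e=(z_1,z_2)$ with midpoint $\xi_e$, let $D_e$ be the closed ball with diameter $[z_1,z_2]$. The *clearance* of a third vertex $z$ is
$$\mathrm{cl}(e,z)=\langle z-z_1,z-z_2\rangle=|z-\xi_e|^2-|z_1-\xi_e|^2 .$$
It is positive exactly when $z\notin D_e$, and in that case it is at least $\mathrm{dist}(z,D_e)^2$. Positive clearance is the empty-ball condition of Gabriel graphs [10]. The next construction is a variant of the H-tree layout in circuit design.

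**Lemma F.2 (A block).** *For every $t\ge1$ there is a directed graph $\mathcal G_t$ with the following properties.*

1. *Its vertices are integer points of a box $\prod_i[0,Q_i]$, where $|Q|\le Ct2^{t/d}$. Its source is $0$ and its sink is $Q$.*
2. *It is the union of an out-tree from the source and an in-tree to the sink, which share exactly their $2^t$ leaves. Every source-to-sink path has at most $Ct^2$ edges.*
3. *All clearances are at least $1$.*

*Proof.* Start with the path $\mathcal G_0:\ 0\to\mathbf e_1\to2\mathbf e_1$. At step $u=1,\dots,t$, let $r=\lceil2^{u/d}\rceil$, and let $i\equiv u\pmod d$. Let $l$ be the least multiple of $r$ with $l\ge Q_i+r$, and write $\mathbf 1=(1,\dots,1)$.

Place two copies of $\mathcal G_{u-1}$, translated by $r\mathbf 1$ and by $r\mathbf 1+l\mathbf e_i$. Set $Q'=Q+2r\mathbf 1+l\mathbf e_i$. Add the path
$$0\to r\mathbf e_i\to2r\mathbf e_i\to\dots\to(l+r)\mathbf e_i .$$
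From $r\mathbf e_i$ and from $(l+r)\mathbf e_i$, reach the sources of the two copies by raising the other coordinates from $0$ to $r$, one at a time. These are the new *source edges*. The new *sink edges* are their images under $z\mapsto Q'-z$, with directions reversed.

Each step increases every side of the box by at most $4r$, and also doubles one side. Each side is doubled once in every $d$ steps. Hence $|Q|\le C\sum_{u\le t}2^{u/d}2^{(t-u)/d}=Ct2^{t/d}$. Step $u$ adds $O(l/r+d)=O(u)$ edges to each source-to-sink path. This proves the first two properties.

Clearances are integers, so it remains to show that no ball $D_e$ contains a third vertex.

A new source edge is an edge of the lattice $r\mathbb Z^d$, so its ball contains no other point of that lattice. Its tail has a zero coordinate, so its ball meets the orthant $\{z\ge r\mathbf 1\}$ at most in its own head. Every vertex lies in the lattice or in the orthant. The new sink edges are handled by symmetry.

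An old edge has length at most $r$, so its ball lies within distance $r/2$ of the box of its copy. Every vertex outside that copy is at distance at least $r$ from this box. The vertices inside the copy are handled by induction. □

To insert a *unit* on an edge $(z,z')$, we replace that edge by a similar copy of $\mathcal G_t$ and two *leads*, from $z$ to the source and from the sink to $z'$. The vertices $z$ and $z'$ are counted as belonging to the unit.

**Lemma F.3 (Blocks in series).** *For all $k,t\ge1$ there is a directed graph $\mathcal G$ with the following properties.*

1. *It is obtained from a directed cycle with at most $Ck$ edges, containing $-\mathbf e_1\to0\to\mathbf e_1$, by inserting units on $k$ edges that do not touch $0$.*
2. *Every nonzero vertex has norm in $[1,2]$. The origin has clearance at least $c$ from every edge that does not touch it.*
3. *If an edge $e$ and a third vertex $z$ belong to a common unit, then $\mathrm{cl}(e,z)\ge ct^{-2}(k2^t)^{-2/d}$. Otherwise $\mathrm{cl}(e,z)\ge ck^{-2/d}$.*

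*Proof.* Begin with the cycle
$$0\to\mathbf e_1\to\mathbf e_1+\mathbf e_2\to\mathbf e_2\to\mathbf e_2-\mathbf e_1\to-\mathbf e_1\to0,$$
and put $\zeta=\mathbf e_1+\mathbf e_2/2$.

Let $P$ be the least even integer with $P^d>k$. The grid $\{0,\dots,P-1\}^d$ has a Hamiltonian path from $0$ to $(P-1)\mathbf e_2$. To obtain one, traverse the layers $\{z_2=\text{const}\}$ along a fixed Hamiltonian path of a layer, alternately forwards and backwards. Prolong this path at both ends, so that it runs from $-\mathbf e_2$ to $P\mathbf e_2$.

Scale the path by $\Delta=c/P$, and translate it so that its endpoints are symmetric about $\zeta$. Replace the edge $\mathbf e_1\to\mathbf e_1+\mathbf e_2$ by this path and two *long edges* joining it to $\mathbf e_1$ and $\mathbf e_1+\mathbf e_2$.

Insert units on $k$ edges of the Hamiltonian path. In each, place the source and sink on the replaced edge, symmetrically about its midpoint and at distance $\Delta/20$ from each other. The vertices of the copy then lie within $\Delta/40$ of that midpoint. The balls of its edges lie within $\Delta/20$ of the midpoint, and the balls of the leads lie in the ball of the replaced edge. Call the prolonged path together with its units the *cluster*. For small $c$, the cluster and the balls of all its edges lie in $B(\zeta,1/20)$.

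We use the following fact. In a cubic lattice of mesh $h$, the ball of an edge is at distance more than $h/5$ from every other lattice point and from the midpoint of every other edge.

With $h=\Delta$, this gives clearance at least $c\Delta^2$ between cluster edges and cluster vertices that do not share a unit. With $h=1$, it gives clearance at least $c$ whenever the edge or the vertex belongs to the initial cycle, apart from the pairs formed by $\mathbf e_1$ or $\mathbf e_1+\mathbf e_2$ with a cluster edge or the opposite long edge. For those pairs the distance to the ball is at least $2/5$.

The ball of a long edge lies on one side of the hyperplane orthogonal to $\mathbf e_2$ through its cluster endpoint. All other cluster vertices lie at least $\Delta/2$ on the other side, so their clearance is at least $\Delta^2/4$.

Finally, consider a unit on $(z,z')$, and let $h_0=\Delta/(20|Q|)$ be the scale of its copy of $\mathcal G_t$. Clearances within the copy are at least $h_0^2$. Let $o$ be its source and $z''\ne o$ another vertex of the copy. Since $\mathcal G_t$ lies in a box with diagonal $[0,Q]$, we have $\langle o-z,z''-o\rangle\ge0$. Therefore
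$$\mathrm{cl}\big((z,o),z''\big)=|z''-o|^2+\langle o-z,z''-o\rangle\ge h_0^2 .$$
The other lead is symmetric. The vertices $z$ and $z'$ are at distance at least $\Delta/3$ from the balls of all edges of the unit that do not touch them.

Since $\Delta\ge ck^{-1/d}$ and $h_0\ge c\Delta/(t2^{t/d})$, all three properties follow. □
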